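\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mTheta}{\bm{\Theta}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\mOmega}{\bm{\Omega}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\MPIC}{\mathrm{MPIC}}
\newcommand{\Approx}{\mathrm{Approx}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

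\title{An Elementary Proof of the Consistency of the Mixture Prior Information Criterion for Multivariate Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For variable selection in the normal multivariate linear regression model, Kono and Kubokawa showed that their mixture prior information criteria are consistent whether the number of responses stays bounded or grows with the sample size.
We give a short, self-contained proof of this theorem and of the general consistency theorem behind it.
A single expansion of the likelihood ratio covers both asymptotic frameworks and all candidate models.
Its proof needs only Gram--Schmidt orthogonalization, moments of central $\chi^2$ variables, and Chebyshev's inequality.
\end{abstract}

\section{Introduction}

Whether an information criterion finds the true explanatory variables depends on how many response variables there are.
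In the large-sample (LS) framework, where their number is bounded, the BIC of \citet{schwarz} is consistent and the AIC of \citet{akaike} is not; see \citet{nishii}.
In the high-dimensional (HD) framework, where their number diverges, \citet{ywf} found that the roles can be reversed.
\citet{kk} combined the two criteria through a mixture prior and proved that the resulting mixture prior information criterion (MPIC) is consistent in both frameworks.
The purpose of this paper is to prove their result by elementary means.

We keep their notation.
The data are an $n\times p$ response matrix $\mY$ and a nonrandom $n\times k$ matrix $\mX$ of rank $k$.
A model is a subset $j$ of $\omega=\{1,\dots,k\}$.
Its size is $k_j$, the corresponding columns of $\mX$ form $\mX_j$, and $\mP_j$ is the orthogonal projection onto the column space $\col(\mX_j)$.
For a true model $j_\ast$ and a positive definite $\mSigma_\ast$,
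\begin{align*}
 \mY\sim N_{n\times p}(\mX_\ast\mTheta_\ast,\mSigma_\ast\otimes\mI_n),
\end{align*}
where a subscript $\ast$ stands for $j_\ast$.
The maximum likelihood estimators under model $j$ are
\begin{align*}
 \hat\mTheta_j=(\mX_j^\top\mX_j)^{-1}\mX_j^\top\mY,\qquad
 \hat\mSigma_j=\frac1n\mY^\top(\mI_n-\mP_j)\mY .
\end{align*}
Given a family $\cJ$ of candidates and a penalty $m$, one selects a minimizer $\hat j_\ast\in\cJ$ of
\begin{align}\label{eq:ic}
 \IC_m(j)=n\log|\hat\mSigma_j|+np(\log2\pi+1)+m(j).
\end{align}
Throughout, $k$, $j_\ast$, and $\cJ$ are fixed, and all limits and order symbols refer to
\begin{align}\label{eq:asy}
 n\to\infty,\qquad p/n\to c_0\in[0,1).
\end{align}
Here $p=p(n)$ is nondecreasing, so it is either bounded (LS) or divergent (HD).
We always take $n$ so large that $n>p+k+3$.

\begin{definition}
We call $\IC_m$ \emph{consistent} if $\pr(\hat j_\ast=j_\ast)\to1$ under \eqref{eq:asy}.
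\end{definition}

The existing proof treats the two frameworks separately.
For divergent $p$, \citet{kk} quote Theorem 3.2 of \citet{ywf}.
For bounded $p$, they handle overspecified models with a result of \citet{yohf} on log-determinants of Wishart matrices.
For underspecified models they use, in addition, a representation from \citet{ywf} in terms of four Wishart matrices, one of them noncentral, and Minkowski's determinant inequality.
A different route is taken by \citet{bfh}, who use random matrix theory to study the AIC and the BIC with non-normal errors and growing $k$ when $c_0>0$.

Our idea is to rotate the responses so that the part of the mean missed by model $j$ is confined to the first few of them, and then to add the other responses one at a time.
The first few give a determinant of bounded size, which can be evaluated entry by entry.
Each of the others gives an independent ratio of two central $\chi^2$ variables.
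Computing means and variances then yields one expansion of the likelihood ratio (Lemma \ref{lem:main}), from which every case of the theorem can be read off.
No result on Wishart matrices or random matrix theory is needed.

The factorization we use is classical.
It goes back to \citet{bartlett}, and it underlies the step-down procedure of \citet{roy} and the representation of Wilks' statistic as a product of beta variables \citep[Section 8.4]{anderson}.
For a noncentrality matrix of rank one, the separation of a single noncentral factor appears in \citet{kshirsagar}.
In random matrix theory the factorization is known as Girko's method of perpendiculars, and \citet{dornemann} applies it to likelihood ratio tests.
The leading terms of our expansion are not new either: they appear in the consistency conditions of \citet[Theorem 3.1]{bfh}, and related terms appear in \citet[Theorems 3 and 4]{hjwx}.
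Our contribution is a short derivation that holds for bounded and divergent $p$ alike and places no condition on the size of the signal.

The rest of the paper proceeds as follows.
Section \ref{sec:mpic} recalls the MPIC.
Section \ref{sec:cons} states the expansion and the consistency theorems.
Section \ref{sec:disc} gives some by-products, and Section \ref{sec:conc} comments on the scope of the method.
Complete proofs are in the appendix.

\section{Mixture Prior Information Criterion}\label{sec:mpic}

Let $f(\cdot\mid\bm M,\mSigma)$ be the density of $N_{n\times p}(\bm M,\mSigma\otimes\mI_n)$.
\citet{kk} give the coefficients of model $j$ a prior that mixes a point mass, with weight $w_j\in(0,1)$, and a possibly improper smooth density $\pi(\cdot\mid\mSigma)$ on $\mathbb R^{k_j\times p}$.
Plugging in the maximum likelihood estimators leads to the predictive density
\begin{align*}
 \hat f_j(\mZ)=(1-w_j)f_\pi(\mZ\mid\hat\mSigma_j)+w_jf(\mZ\mid\mX_j\hat\mTheta_j,\hat\mSigma_j),
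\end{align*}
where $f_\pi(\mZ\mid\mSigma)=\int f(\mZ\mid\mX_j\mTheta,\mSigma)\pi(\mTheta\mid\mSigma)\,d\mTheta$.
We denote the ratio of its two terms by
\begin{align*}
 R_j(\mZ)=\frac{(1-w_j)f_\pi(\mZ\mid\hat\mSigma_j)}{w_jf(\mZ\mid\mX_j\hat\mTheta_j,\hat\mSigma_j)} .
\end{align*}
Their criteria $\MPIC_{\Approx}$ and $\MPIC_\pi$ are the members of \eqref{eq:ic} with penalties
\begin{align}\label{eq:pen}
 m_{\Approx}(j)=\frac{np(2k_j+p+1)}{n-p-k_j-1}-2\log w_j,\qquad
 m_\pi(j)=m_{\Approx}(j)-2\log\{1+R_j(\mY)\}.
\end{align}
They impose the following conditions on each candidate $j$ (their Assumptions 2.1 and 3.2).
Determinants of empty matrices are taken to be one.

\begin{assumption}\label{ass:pi}
Put $\pi_M=\sup_{\mTheta}\pi(\mTheta\mid\mI_p)$.
\begin{enumerate}
 \item[(1)] $\pi(\mTheta\mid\mSigma)=|\mSigma|^{-k_j/2}\pi(\mTheta\mSigma^{-1/2}\mid\mI_p)$ for all $\mTheta$ and all positive definite $\mSigma$.
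 \item[(2)] $w_j^{-1}(1-w_j)\pi_M\le C(n/\ell_{n,p})^{pk_j/2}$ for some constant $C$ and some sequence $\ell_{n,p}\to\infty$.
 \item[(3)] $\liminf|\mX_j^\top\mX_j/n|>0$.
\end{enumerate}
\end{assumption}

All we need to know about the prior is the next bound.
It is essentially Lemma 2.1 of \citet{kk}, and we include the Gaussian integral by which they prove it.

\begin{lemma}\label{lem:prior}
Under Assumption \ref{ass:pi}, $0\le R_j(\mY)\le a_j$ for a nonrandom sequence $a_j=O(1)$.
If $j$ is nonempty, then moreover $p^{-1}\log a_j\to-\infty$.
\end{lemma}

\section{Consistency}\label{sec:cons}

Let $\cJ_+$ consist of the candidates that contain $j_\ast$, and let $\cJ_-=\cJ\setminus\cJ_+$.
The signal that model $j$ misses is measured by the noncentrality matrix
\begin{align*}
 \mOmega_j=\mSigma_\ast^{-1/2}\mTheta_\ast^\top\mX_\ast^\top(\mI_n-\mP_j)\mX_\ast\mTheta_\ast\mSigma_\ast^{-1/2}.
\end{align*}
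Its rank $\gamma_j$ is at most $\min(k,p)$, and it is zero when $j\supset j_\ast$.
The following lemma is the core of the paper.
It requires no assumption on $\mOmega_j$.

\begin{lemma}\label{lem:main}
For every $j\subset\omega$,
\begin{align*}
 n\log\frac{|\hat\mSigma_j|}{|\hat\mSigma_\omega|}
 =n\log\left|\mI_p+\frac{\mOmega_j}{n}\right|-(k-k_j)\,n\log\left(1-\frac pn\right)+O_p\bigl(\sqrt{p+n\gamma_j}\bigr).
\end{align*}
\end{lemma}

Write $D_j=m(j)-m(j_\ast)$.
Applying the lemma to $j$ and to $j_\ast$ and subtracting, we obtain
\begin{align}\label{eq:diff}
 \IC_m(j)-\IC_m(j_\ast)
 =n\log\left|\mI_p+\frac{\mOmega_j}{n}\right|+(k_j-k_\ast)\,n\log\left(1-\frac pn\right)+D_j+O_p\bigl(\sqrt{p+n\gamma_j}\bigr).
\end{align}
Consistency is thus a question about the sign of the right-hand side.
We use Assumption 3.1 of \citet{kk}.

\begin{assumption}\label{ass:signal}
\mbox{}
\begin{enumerate}
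 \item[(1)] $j_\ast\in\cJ$.
 \item[(2)] For each $j\in\cJ_-$, the rank $\gamma_j\ge1$ does not depend on $n$, and the smallest positive eigenvalue $\lambda_j$ of $\mOmega_j$ satisfies $\liminf\lambda_j/(np)>0$.
\end{enumerate}
\end{assumption}

The requirement $\gamma_j\ge1$ is implicit in their formulation, since $\lambda_j$ is undefined otherwise.
The next two results are their Theorems 3.1 and 3.2, with limits relaxed to lower limits.
The HD part of the first is due to \citet{ywf}.
At $c=0$, we give $c^{-1}\log(1-c)$ its limiting value $-1$.

\begin{theorem}\label{thm:ic}
Under Assumption \ref{ass:signal}, $\IC_m$ is consistent in each of the following cases.
\begin{enumerate}
 \item[(1)] $p\to\infty$, and

 (HD-1) $\liminf D_j/(n\log p)>-\gamma_j$ for every $j\in\cJ_-$;

 (HD-2) $\liminf D_j/p>-(k_j-k_\ast)c_0^{-1}\log(1-c_0)$ for every $j\in\cJ_+\setminus\{j_\ast\}$.
 \item[(2)] $p$ is bounded, and

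 (LS-1) $\liminf D_j/n\ge0$ for every $j\in\cJ_-$;

 (LS-2) $D_j\to\infty$ for every $j\in\cJ_+\setminus\{j_\ast\}$.
\end{enumerate}
\end{theorem}

The penalty may depend on the data, in which case the conditions need only hold in probability.
That is, $\liminf A_n>a$ means that $\pr(A_n>a')\to1$ for some $a'>a$.
Conditions (LS-1) and (LS-2) then ask for this for all $a<0$ and for all real $a$, respectively.

For the main theorem, put $\psi(c)=c^{-1}\log(1-c)+(2-c)(1-c)^{-2}$.

\begin{theorem}\label{thm:mpic}
Under Assumptions \ref{ass:pi} and \ref{ass:signal}, both $\MPIC_\pi$ and $\MPIC_{\Approx}$ are consistent in each of the following cases.
\begin{enumerate}
 \item[(1)] $p\to\infty$, and

 (HD-1$'$) $\liminf(n\log p)^{-1}\log(w_\ast/w_j)>-\gamma_j/2$ for every $j\in\cJ_-$;

 (HD-2$'$) $\liminf p^{-1}\log(w_\ast/w_j)>-(k_j-k_\ast)\psi(c_0)/2$ for every $j\in\cJ_+\setminus\{j_\ast\}$.
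 \item[(2)] $p$ is bounded, and

 (LS-1$'$) $\liminf n^{-1}\log(w_\ast/w_j)\ge0$ for every $j\in\cJ_-$;

 (LS-2$'$) $\log(w_\ast/w_j)\to\infty$ for every $j\in\cJ_+\setminus\{j_\ast\}$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

This section records three by-products, none of which is needed for the theorems above.
We assume $j_\ast\in\cJ$.

First, \eqref{eq:diff} shows how much signal the MPIC needs.
Take the weight $w_j=p^{\varepsilon k_j}/(n^{\varepsilon k_j}+p^{\varepsilon k_j})$ with $\varepsilon>0$, which \citet{kk} use in their simulations.
Then $\log(w_\ast/w_j)=\varepsilon(k_j-k_\ast)\log(n/p)+O(1)$.
Since $\log(1-c)\ge-c/(1-c)$, we have $\psi\ge1$.
Hence (HD-2$'$) or (LS-2$'$) holds, and the overspecified models are rejected.
For $j\in\cJ_-$, equations \eqref{eq:diff} and \eqref{eq:D} give
\begin{align*}
 \frac{\MPIC_{\Approx}(j)-\MPIC_{\Approx}(j_\ast)}{n}
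 =\log\left|\mI_p+\frac{\mOmega_j}{n}\right|-(k_\ast-k_j)c_0\psi(c_0)+o_p(1).
\end{align*}
For this weight, Assumption \ref{ass:signal}(2) can therefore be weakened to
$\liminf\log|\mI_p+\mOmega_j/n|>(k_\ast-k_j)c_0\psi(c_0)$ for all $j\in\cJ_-$.
If the upper limit is below this threshold for some $j\in\cJ_-$, the probability of selecting $j_\ast$ tends to zero.
This parallels the condition of \citet{bfh} for the AIC.

Second, \eqref{eq:diff} explains the generalized information criterion of \citet{yanagihara}, as stated in equation (1.4) of \citet{kk}.
For that criterion, $D_j=(k_j-k_\ast)\{p\beta-n\log(1-p/n)\}$ with $\sqrt p\,\beta\to\infty$ and $p\beta/n\to0$.
The logarithm cancels the second term of \eqref{eq:diff}, and $p\beta$ is of larger order than $\sqrt p$ and of smaller order than $n$.
As $|\mI_p+\mOmega_j/n|\ge1+\tr\mOmega_j/n$, the criterion is consistent whenever $\liminf\tr\mOmega_j/n>0$ for all $j\in\cJ_-$.

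Third, the same factorization sharpens the bias evaluation that motivates \eqref{eq:pen}.
Let $\tilde\mY$ be an independent copy of $\mY$, and let $b_j=E[-2\log\hat f_j(\tilde\mY)+2\log\hat f_j(\mY)]$.

\begin{theorem}\label{thm:bias}
If $j\supset j_\ast$ and Assumption \ref{ass:pi} holds for $j$, then
\begin{align*}
 b_j=\frac{np(2k_j+p+1)}{n-p-k_j-1}+o(1).
\end{align*}
\end{theorem}

Theorem 2.1 of \citet{kk} has $o(p)$ in place of $o(1)$.
Their statement does not display the condition $j\supset j_\ast$, but their proof uses it when it takes $n\hat\mSigma_j$ to be central Wishart.

\section{Concluding Remarks}\label{sec:conc}

We have reduced the consistency of the MPIC, and of the whole family \eqref{eq:ic}, to the expansion \eqref{eq:diff}.
Its proof does not distinguish between the LS and HD frameworks, or between overspecified and underspecified models.
It also shows where the constant $\log(1-c_0)$ comes from.
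A redundant variable lowers the log residual sum of squares of the $i$th response by about $1/(n-i)$, and these amounts add up to about $-\log(1-p/n)$.

The argument uses normality to keep the rotated responses independent and to identify the $\chi^2$ laws.
It uses fixed $k$ to bound the size of the first determinant and the number of candidates.
Non-normal errors and growing $k$, which also lie outside the theorems of \citet{kk}, would require further estimates.

\appendix
\section{Proofs}

We use the first two moments of a ratio $F=\chi^2_d/\chi^2_\nu$ of independent $\chi^2$ variables with $\nu>4$:
\begin{align}\label{eq:mom}
 E[F]=\frac{d}{\nu-2},\qquad E[F^2]=\frac{d(d+2)}{(\nu-2)(\nu-4)}.
\end{align}

\subsection{Proof of Lemma \ref{lem:prior}}

For an $n\times p$ matrix $\mZ$, Pythagoras' theorem gives
\begin{align}\label{eq:pyth}
 f(\mZ\mid\mX_j\mTheta,\mSigma)=f(\mZ\mid\mP_j\mZ,\mSigma)\exp\left\{-\tfrac12\bigl\|(\mP_j\mZ-\mX_j\mTheta)\mSigma^{-1/2}\bigr\|^2\right\},
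\end{align}
where $\|\cdot\|$ is the Frobenius norm.
The integral of the exponential over $\mTheta$ is $(2\pi)^{pk_j/2}|\mSigma|^{k_j/2}|\mX_j^\top\mX_j|^{-p/2}$, and $\pi(\mTheta\mid\mSigma)\le\pi_M|\mSigma|^{-k_j/2}$ by Assumption \ref{ass:pi}(1).
By Assumption \ref{ass:pi}(2), it follows that
\begin{align}\label{eq:a}
 \frac{1-w_j}{w_j}f_\pi(\mZ\mid\mSigma)\le a_jf(\mZ\mid\mP_j\mZ,\mSigma),\qquad
 a_j=C\left\{\frac{(2\pi/\ell_{n,p})^{k_j}}{|\mX_j^\top\mX_j/n|}\right\}^{p/2}.
\end{align}
Taking $\mZ=\mY$ and $\mSigma=\hat\mSigma_j$ gives $R_j(\mY)\le a_j$.
The expression in braces equals one if $j$ is empty, and otherwise tends to zero by Assumption \ref{ass:pi}(3). \qed

\subsection{Proof of Lemma \ref{lem:main}}\label{sec:mainproof}

Write $\gamma=\gamma_j$ and $d=k-k_j$.
Choose an orthogonal $\mH$ such that $\mH^\top\mOmega_j\mH=\diag(\delta_1,\dots,\delta_p)$ with $\delta_i=0$ for $i>\gamma$.
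Replacing $\mY$ by $\mY\mSigma_\ast^{-1/2}\mH$ does not change $|\hat\mSigma_j|/|\hat\mSigma_\omega|$.
The columns of $\mY$ are then $y_i=\mu_i+e_i$, with $\mu_i\in\col(\mX)$ and independent $e_i\sim N_n(0,\mI_n)$.
The vectors $v_i=(\mI_n-\mP_j)\mu_i$ are orthogonal, and $\|v_i\|^2=\delta_i$.
In particular, $\mu_i\in\col(\mX_j)$ for $i>\gamma$.

For $h\in\{j,\omega\}$, let $r_{h,i}$ be the squared distance from $y_i$ to $V_{h,i}=\col(\mX_h,y_1,\dots,y_{i-1})$.
The matrix $n\hat\mSigma_h$ is the Gram matrix of the vectors $(\mI_n-\mP_h)y_i$.
By Gram--Schmidt orthogonalization, its leading $i\times i$ minor is $r_{h,1}\cdots r_{h,i}$.
Denoting its leading $\gamma\times\gamma$ block by $\mG_h$, we thus have
\begin{align}\label{eq:fact}
 \frac{|\hat\mSigma_j|}{|\hat\mSigma_\omega|}=\frac{|\mG_j|}{|\mG_\omega|}\prod_{i=\gamma+1}^p(1+F_i),\qquad
 F_i=\frac{r_{j,i}-r_{\omega,i}}{r_{\omega,i}} .
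\end{align}

\emph{The first $\gamma$ responses.}
The $(a,b)$ entry of $\mG_j$ is
\begin{align*}
 v_a^\top v_b+v_a^\top e_b+v_b^\top e_a+e_a^\top(\mI_n-\mP_j)e_b .
\end{align*}
Its mean is $n-k_j+\delta_a$ if $a=b$ and zero otherwise, and its standard deviation is at most $\sqrt{\delta_a}+\sqrt{\delta_b}+\sqrt{2n}$.
Dividing each entry by $\sqrt{(n+\delta_a)(n+\delta_b)}$ therefore turns $\mG_j$ into $\mI_\gamma+O_p(n^{-1/2})$, whatever the $\delta_a$ are.
Since $\gamma\le k$, this gives $|\mG_j|=\{1+O_p(n^{-1/2})\}\prod_{a\le\gamma}(n+\delta_a)$.
Because $(\mI_n-\mP_\omega)\mu_a=0$, the same calculation gives $|\mG_\omega|=\{1+O_p(n^{-1/2})\}n^\gamma$.
Hence
\begin{align}\label{eq:first}
 n\log\frac{|\mG_j|}{|\mG_\omega|}=n\log\left|\mI_p+\frac{\mOmega_j}{n}\right|+O_p(\sqrt{n\gamma}),
\end{align}
where all terms vanish if $\gamma=0$.

\emph{The remaining responses.}
Let $i>\gamma$ and condition on $y_1,\dots,y_{i-1}$.
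The subspaces $V_{j,i}\subset V_{\omega,i}$ are then fixed, and both contain $\mu_i$.
Their dimensions are almost surely $k_j+i-1$ and $k+i-1$, since $\mY$ has a density.
Thus $r_{j,i}-r_{\omega,i}$ and $r_{\omega,i}$ are the squared lengths of the projections of $e_i$ onto two orthogonal subspaces of dimensions $d$ and $n-k-i+1$.
So $F_i\sim\chi^2_d/\chi^2_{n-k-i+1}$, with independent numerator and denominator.
This conditional law does not depend on $y_1,\dots,y_{i-1}$, so the $F_i$ are independent.

As $c_0<1$, \eqref{eq:mom} gives $E[F_i]=d/(n-i)+O(n^{-2})$ and $E[F_i^2]=O(n^{-2})$, uniformly in $i\le p$.
For $x\ge0$ we have $0\le\log(1+x)\le x$ and $x-\log(1+x)\le x^2$.
Therefore
\begin{align*}
 E[n\log(1+F_i)]=dn\log\frac{n-i+1}{n-i}+O(n^{-1}),\qquad \var[n\log(1+F_i)]=O(1).
\end{align*}
The means telescope, and Chebyshev's inequality yields
\begin{align}\label{eq:rest}
 \sum_{i=\gamma+1}^pn\log(1+F_i)=dn\log\frac{n-\gamma}{n-p}+O_p(\sqrt p)=-dn\log\left(1-\frac pn\right)+O_p(\sqrt p).
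\end{align}
By \eqref{eq:fact}, the lemma is the sum of \eqref{eq:first} and \eqref{eq:rest}. \qed

\subsection{Proof of Theorem \ref{thm:ic}}

Since $\cJ$ is finite and contains $j_\ast$, it is enough to show that $\Delta_j=\IC_m(j)-\IC_m(j_\ast)$ is positive with probability tending to one for each candidate $j\ne j_\ast$.

If $j\in\cJ_+$, then $\mOmega_j$ is zero, and \eqref{eq:diff} gives
\begin{align*}
 \frac{\Delta_j}{p}&=(k_j-k_\ast)\frac{\log(1-c_0)}{c_0}+\frac{D_j}{p}+o_p(1) &&\text{if } p\to\infty,\\
 \Delta_j&=D_j+O_p(1) &&\text{if $p$ is bounded}.
\end{align*}
The claim follows from (HD-2) and (LS-2), respectively.

If $j\in\cJ_-$, then $\lambda_j\ge\eta np$ for some $\eta>0$ and all large $n$.
Hence $\log|\mI_p+\mOmega_j/n|\ge\gamma_j\log(1+\eta p)$.
The second term of \eqref{eq:diff} is $O(p)$ and the remainder is $O_p(\sqrt n)$, so
\begin{align*}
 \frac{\Delta_j}{n\log p}&\ge\gamma_j+\frac{D_j}{n\log p}+o_p(1) &&\text{if } p\to\infty,\\
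 \frac{\Delta_j}{n}&\ge\log(1+\eta)+\frac{D_j}{n}+o_p(1) &&\text{if $p$ is bounded}.
\end{align*}
The claim follows from (HD-1) and (LS-1), respectively. \qed

\subsection{Proof of Theorem \ref{thm:mpic}}

By Lemma \ref{lem:prior}, $|m_\pi(j)-m_{\Approx}(j)|$ is bounded by a constant.
For either penalty, \eqref{eq:pen} then gives
\begin{align}
 D_j&=\frac{np(2n-p-1)(k_j-k_\ast)}{(n-p-k_j-1)(n-p-k_\ast-1)}+2\log\frac{w_\ast}{w_j}+O(1)\nonumber\\
 &=p\left\{(k_j-k_\ast)\frac{2-c_0}{(1-c_0)^2}+o(1)\right\}+2\log\frac{w_\ast}{w_j}+O(1).\label{eq:D}
\end{align}
If $p\to\infty$, dividing by $n\log p$ and by $p$ shows that (HD-1$'$) and (HD-2$'$) imply (HD-1) and (HD-2).
If $p$ is bounded, then $D_j=2\log(w_\ast/w_j)+O(1)$, so (LS-1$'$) and (LS-2$'$) imply (LS-1) and (LS-2).
In both cases Theorem \ref{thm:ic} applies. \qed

\subsection{Proof of Theorem \ref{thm:bias}}

Since $\hat f_j(\mZ)=w_jf(\mZ\mid\mP_j\mY,\hat\mSigma_j)\{1+R_j(\mZ)\}$, we can split the bias as \citet{kk} do:
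\begin{align*}
 b_j=b_j^0-2E[\log\{1+R_j(\tilde\mY)\}]+2E[\log\{1+R_j(\mY)\}],\qquad
 b_j^0=E\bigl\|(\tilde\mY-\mP_j\mY)\hat\mSigma_j^{-1/2}\bigr\|^2-np.
\end{align*}
By \eqref{eq:pyth} and \eqref{eq:a}, $R_j(\tilde\mY)\le a_je^T$, where $T=\frac12\|\mP_j(\tilde\mY-\mY)\hat\mSigma_j^{-1/2}\|^2$.
Neither $b_j^0$ nor $T$ changes when $\mY$ and $\tilde\mY$ are multiplied on the right by $\mSigma_\ast^{-1/2}$, so we compute them with $\mSigma_\ast=\mI_p$.

Put $\mS=n\hat\mSigma_j$ and $\nu=n-k_j-p+1$.
By Cramer's rule and the formula for the minors in Section \ref{sec:mainproof}, $1/(\mS^{-1})_{pp}=r_{j,p}$, which is $\chi^2_\nu$ because $j\supset j_\ast$.
By rotation invariance, $u^\top\mS^{-1}u\sim\|u\|^2/\chi^2_\nu$ for every fixed $u\in\mathbb R^p$.
The matrix $\mS$ is independent of $(\tilde\mY,\mP_j\mY)$, and $E[(\tilde\mY-\mP_j\mY)^\top(\tilde\mY-\mP_j\mY)]=(n+k_j)\mI_p$.
We thus recover the correction of \citet{bt}:
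\begin{align*}
 b_j^0=\frac{np(n+k_j)}{\nu-2}-np=\frac{np(2k_j+p+1)}{n-p-k_j-1}.
\end{align*}

It remains to treat the two logarithmic terms.
If $j$ is empty, $R_j$ is constant and they cancel.
Otherwise, Lemma \ref{lem:prior} shows that $L=-\log a_j$ satisfies $L/p\to\infty$, and that $0\le\log\{1+R_j(\mY)\}\le e^{-L}\to0$.
Expanding $\mP_j$ in an orthonormal basis of $\col(\mX_j)$ gives $T=\sum_{a=1}^{k_j}nz_a^\top\mS^{-1}z_a$, with $z_a\sim N_p(0,\mI_p)$ independent of $\mS$.
Each summand is distributed as $n\chi^2_p/\chi^2_\nu$.
By \eqref{eq:mom}, its mean and variance are
\begin{align*}
 \frac{np}{\nu-2}=O(p),\qquad \frac{2n^2p(p+\nu-2)}{(\nu-2)^2(\nu-4)}=O(p).
\end{align*}
There are at most $k$ summands, so $E[T]=O(p)$ and $\var[T]=O(p)$.
In particular, $E[T]\le L/4$ for large $n$.
Using $x-L/4\le x^2/L$ with $x=T-E[T]$, we obtain
\begin{align*}
 0\le\log\{1+R_j(\tilde\mY)\}\le\log(1+e^{T-L})\le e^{-L/2}+\max(T-L/2,0)\le e^{-L/2}+\frac{(T-E[T])^2}{L}.
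\end{align*}
The expectation of the right-hand side is $e^{-L/2}+O(p/L)$, which tends to zero. \qed

\renewcommand{\refname}{Additional Reference for the Appendix}
\end{document}
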